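# Tight Out-Degree Bounds for Greedy and Skyline Orientation Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic orientation algorithm keeps the out-degrees of a changing graph small by flipping edges. The $k$-Flips algorithm of Berglin and Brodal flips $k$ edges per update, each from a vertex of maximum out-degree. Blelloch, Brady, Dhulipala, Fineman, Gowda and Hutton parallelized it using *skylines*. For arboricity $c$ and $k=\Theta(\log n)$, they bound the out-degree by $O(c+\log n)$ through a counter game. They ask whether adding the density constraint to the game would give $O(c)$.

We show that it would not, and we determine what density does give. For $c\le n^{1/4}$, $k\ge 96$ and suitable auxiliary parameters, the largest out-degree of both algorithms, over all inputs and all ways of breaking ties, is
$$\Theta\!\left(c+\frac{\log n}{\log(1+k/c)}\right).$$
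On forests we also prove a lower bound of $\log(n/2)/\log(k+2)$ for a class of deterministic algorithms that flip oldest edges first and may choose vertices by any rule based on the history of out-degrees. For $\omega(1)\le k\le n^{o(1)}$, the greedy rule matches this bound up to a factor $1+o(1)$.

The upper bound is also new. It gives an $O(c\log n)$-orientation in constant deterministic worst-case time per update, with deletions given by pointer. In the parallel batch-dynamic setting it gives the same out-degree with constant expected work per update.

## 1 Introduction

In the *dynamic low out-degree orientation problem*, an $n$-vertex graph starts empty and undergoes edge insertions and deletions while its arboricity stays below a known bound $c$. We must keep every edge directed so that all out-degrees are small. An orientation with maximum out-degree at most $x$ is an *$x$-orientation*.

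Brodal and Fagerberg [4] maintain an $O(c)$-orientation with $O(\log n)$ amortized flips. Kowalik [14] obtained out-degree $O(c\log n)$ with $O(1)$ amortized flips, and He, Tang and Zeh [10] interpolated between the two. The amortized bounds have recently fallen to iterated logarithms [11, 6, 9]. Dhulipala and Gowda [7] proved that constant out-degree on forests needs $\Omega(2^{\log^* n})$ amortized flips, even offline.

Worst-case bounds have lagged behind. Kopelowitz et al. [13] gave the first ones, and the fastest come from the $k$-Flips algorithm [2]. Blelloch et al. [3] turned it into a work-efficient parallel batch-dynamic algorithm, which we call the *skyline algorithm*. Both analyses compare the algorithm with an offline strategy and then apply a counter game. Domingues, Erman, Nguyen and Solomon [9] improved the sequential bounds by supplying better offline strategies.

The counter game does not know that the graph is sparse. The third question in the conclusion of [3] asks whether using sparsity could improve its bound from $O(c+\log n)$ to $O(c)$.

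In this paper we determine the out-degree of the two algorithms themselves, which limits every possible analysis of them. Define
$$\Lambda=c+\frac{\log n}{\log(1+k/c)}.$$
For $c\le n^{1/4}$ we construct executions with out-degree $\Omega(\Lambda)$. For $k\ge96$ and suitable auxiliary parameters, we prove that every execution has out-degree $O(\Lambda)$. In this range there are three consequences.

1. With $k=\Theta(\log n)$, the out-degree is $O(c)$ only when $c=\Omega(\log n)$. The answer to the question of [3] is therefore no. For constant $c$, the true bound is $\Theta(\log n/\log\log n)$.
2. Out-degree $O(c+\log n)$ is guaranteed exactly when $k=\Omega(\min\{c,\log n\})$.
3. With constant $k$, the out-degree is $\Theta(c\log n)$. This makes Kowalik's bound worst-case.

| Max out-degree | Work per update | Parallel? | Citation |
|---|---|---|---|
| $O(c+\log n)$ | $O(\log n)$ | ✓ | [2, 3] |
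| $O_j(c+\log n)$ | $O_j(\min\{c,\log n\}+\log^{(j)}n)$ | | [9] |
| $O(c+\log n)$ | $O(\min\{c,\log n\})$ | ✓ | Cor. 2.5 |
| $O\big(c+\frac{\log n}{\log(1+(\log n)/c)}\big)$ | $O(\log n)$ | ✓ | Cor. 2.5 |
| $O(c\log n)$ | $O(\sqrt{\log n})$ | ✓ | [2, 3] |
| $O(c\log^2 n)$ | $O(1)$ | ✓ | [2, 3] |
| $O_j(c\log n\cdot\log^{(j)}n)$ | $O_j(1)$ | | [9] |
| $O(c\log n)$ | $O(1)$ | ✓ | Cor. 2.5 |

*Table 1. Worst-case bounds, with deletions given by pointer. Sequential work is deterministic and parallel work is expected. Here $\log^{(j)}$ is the $j$-fold logarithm, for any fixed $j\ge2$.*

No offline strategy yields the last row through the reduction of [2]. On forests, that reduction would need constant offline out-degree with constantly many offline flips, which [7] rules out.

Our lower bounds concern the algorithm families specified below, and not all orientation algorithms. For example, duplicating every edge $\log n$ times gives out-degree $O(c)$ with $O(\log^2 n)$ work [5, 3].

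## 2 Technical Overview

Besides $k$, the skyline algorithm has a *cutoff* $\tau$, below which it stops flipping, and a *rounding* $c'$, the precision with which it compares out-degrees. Section 3 gives the definitions. An *execution* is a run with any legal resolution of the algorithm's arbitrary choices.

### 2.1 Lower Bounds

**Making the algorithm do the work.** An insertion creates one unit of out-degree, and each flip moves a unit across an edge. If old edges are flipped first, the adversary can lay out in advance a route of length $k$ that ends at a vertex of its choice. Arboricity $c$ lets $kc$ vertices carry $c^2$ edge-disjoint routes. Raising a set of vertices by one level therefore costs a factor $1+k/c$ in the number of vertices.

**Theorem 2.1.** *Let $1\le c\le n^{1/4}$ and $k\ge1$. Consider $k$-Flips, or the skyline algorithm with any $\tau\ge c$ and any $c'\ge1$. On some sequence of single-edge updates of a simple graph of arboricity at most $c$, some execution reaches out-degree $\Omega(\Lambda)$.*

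**Other rules for choosing vertices.** Theorem 2.1 lets the adversary break ties. On forests we can hand this choice to the algorithm, and even drop the requirement that it be greedy. Section 5.1 defines *blind* algorithms. They are deterministic, flip oldest edges first, and decide where to flip from the history of out-degrees. They also obey two mild conditions at out-degrees 0 and 1.

**Theorem 2.2.** *For every blind algorithm making at most $k$ flips per insertion, some sequence of insertions building a forest forces out-degree greater than $\log(n/2)/\log(k+2)$.*

**Other rules for choosing edges.** Alternatively, we can fix the choice of vertex and let the algorithm choose the edge.

**Theorem 2.3.** *Consider the skyline algorithm on single-edge updates with $c'=1$ and $\tau\ge1$, with ties between vertices broken by smallest index. Let the out-edge be chosen by any rule, even one that is randomized or knows the future. A fixed sequence of insertions building a forest forces out-degree $\Omega(x/\log x)$, where $x=2+(\log n)/k$.*

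For these algorithms, constant out-degree needs $k=\Omega(\log n)$.

### 2.2 The Matching Upper Bound

**Using density.** We replace the counter game by a direct argument. Suppose the out-degree is large now, and let $L(h)$ be the number of updates since it was last at most $h$. During these updates the algorithm made about $kL(h)$ flips, all from high vertices. We show that a set $S$ can absorb only about $c|S|$ of them. Hence there are many high vertices, and creating them took many updates at a slightly lower level. So $L(h)$ grows geometrically as $h$ decreases, at the same rate as in the lower bound.

We compare with an offline strategy only on edges inserted during these updates. Older edges are compared with a static $c$-orientation. This keeps the offline out-degree out of the coefficient of $\log n$.

**Theorem 2.4.** *Let $k\ge96$ and $c\le n$. After every update, in every execution of the skyline algorithm, the following hold.*

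*(a) If $\tau=O(\Lambda)$ and $c'=O(\lceil c/k\rceil)$, the maximum out-degree is $O(\Lambda)$.*

*(b) If all updates are single edges, $c'=1$ and $k>144c$, the maximum out-degree is at most*
$$\frac{\log(cn)}{\log(k/(144c))}+O\!\left(\tau+c+\frac{c\log n}{k}\right).$$

*Both bounds apply to $k$-Flips.*

Part (a) covers the parameters of the $O(c+\log n)$ theorem of [3] without change. For constant $c$ and $\tau$, and $\omega(1)\le k\le n^{o(1)}$, part (b) gives $(1+o(1))\log n/\log k$. Theorem 2.2 thus has the right leading constant.

**Corollary 2.5.** *For $96\le k\le O(\log n)$, with deletions given by pointer, an $O(\Lambda)$-orientation can be maintained in $O(k)$ deterministic worst-case time per update. In parallel, a batch of $b$ updates takes $O(kb)$ expected work and $O(k\log^3n)$ span.*

**Comparison with earlier techniques.** Good and bad edges come from [4], the front and back of a queue from [2], and the stability of skyline thresholds from [3]. Looking back to the last time a level was crossed is familiar from cup games such as that of Dietz and Sleator [8]. Theorem 2.2 extends the folklore binomial-tree argument for zero flips. The closest earlier examples we know are those of Kaplan and Solomon [12]. They concern the temporary growth of out-degrees inside one Brodal–Fagerberg cascade, where there is no budget on flips.

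## 3 Preliminaries

Vertices are $1,\dots,n$, and logarithms are binary. Any set $S$ spans at most $c|S|$ edges at any one time, and a $c$-orientation always exists. An edge is *upward* if it points from its smaller endpoint to its larger one. The *weight above $h$* is
$$C_h=\sum_v\max\{0,d^+(v)-h\}.$$

**Panniers.** Each vertex keeps its out-edges in a *front* bag and a *back* bag. It receives edges in the back and gives them up from the front, in arbitrary order. When an edge is needed and the front is empty, the back becomes the front. We call this a *refill*. One legal behavior is *oldest-first*: a vertex always gives up the edge it has held longest.

**Skylines.** Given $s\ge1$, let $T$ be the multiple of $c'$ with $C_T\ge s>C_{T+c'}$. A *skyline* of size $s$ and *threshold* $T$ is a set of $s$ edges, taken from the panniers, such that once they are taken out:

- every vertex has at most $T+c'$ out-edges;
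- every vertex that contributed has at least $T$ out-edges.

**The skyline algorithm [3].** The parameters are integers $k\ge1$, $\tau\ge0$ and $c'\ge1$. In the notation of [3], $k=2\eta$ and $\tau=4\delta$. A *call* on a batch of size $b$ sets $s=\lceil b/2\rceil$ and does the following.

1. Apply the deletions. Statically $3c$-orient the insertions and add them.
2. Repeat $k$ times: take a skyline of size $s$. If its threshold is at least $\tau$, flip it. Otherwise statically $3c$-orient it and *abort*, which ends the update.
3. If $b\ge4$, take one more skyline of size $s$ and remove it from the graph. This ends the call. A new call then inserts the removed edges.

If the graph has fewer than $s$ edges, the call statically orients the whole graph and aborts. The static routine [1, 3] directs a lone edge upward. An edge whose direction it leaves unchanged keeps its place.

The $k$-Flips algorithm is the oldest-first case with $b=1$, $\tau=0$ and $c'=1$. It allows either direction for a new edge, and so does our upper bound.

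The following facts are essentially in [3].

**Lemma 3.1.**

*(i) If $c'$ divides $h$, flipping a skyline of size $s$ changes $C_h$ to at most $\max\{C_h,s\}$.*

*(ii) If a call does not abort and takes a skyline of threshold $T$, it ends with maximum out-degree at most $T+c'+2$.*

*(iii) A call that aborts ends with maximum out-degree at most $\tau+c'+3c$.*

*Proof.* Taking out a skyline lowers $C_h$ by exactly $s$ if its threshold is at least $h$. Otherwise the threshold is at most $h-c'$, and $C_h$ drops to 0. Putting $s$ edges back adds at most $s$. This proves (i).

For (ii), let $h=T+c'$. Just before that skyline is taken, $C_h<s$. By (i), $C_h\le s$ at the end of step 2. If step 3 runs, it makes $C_h=0$. Otherwise $s\le2$.

For (iii), each vertex has at most $\tau+c'$ out-edges outside the last skyline and receives at most $3c$ from it. ∎

## 4 A Lower Bound for Every Arboricity

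In this section we prove Theorem 2.1. We may assume that $n$ is large. Note that $\Lambda\le c+c\log n$.

We begin with the skyline algorithm. Let $\ell=c'\lceil\tau/c'\rceil$, so $\ell\ge c$. A skyline of size one has threshold at least $\tau$ exactly when the maximum out-degree exceeds $\ell$. Edges enter upward, so nothing is flipped until some out-degree exceeds $\ell$. If $\ell\ge\Lambda$, a star proves the theorem. Assume then that $\ell<\Lambda$.

### 4.1 Construction

A *belt* consists of $k$ layers of $c$ vertices each. All $c^2$ edges lead from each layer to the next. Each vertex of the last layer has $c$ *exit edges*. Thus every belt vertex has $c$ out-edges, which we call its *belt edges*.

Fix $J\ge0$, and let $P_J$ consist of one vertex. For $j=J-1,\dots,0$, create $\lceil|P_{j+1}|/c^2\rceil$ new belts, the belts of *stage $j$*. Direct exactly one of their exit edges to each vertex of $P_{j+1}$, and direct the spare exit edges to new leaves. Let $P_j$ be $P_{j+1}$ together with the vertices of these belts.

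Since $|P_j|\le(1+k/c)|P_{j+1}|+kc$, we have
$$|P_j|+c^2\le(1+k/c)\,(|P_{j+1}|+c^2),\qquad\text{so}\qquad |P_0|\le2c^2(1+k/c)^J.$$

Number the vertices by stage and layer, followed by the vertex of $P_J$ and then all leaves. Every edge is then upward. Insert the belt edges. Then add edges to new leaves until every vertex of $P_0$ has out-degree exactly $\ell$. No flips occur during this preparation.

The graph on $P_0$ has an acyclic $c$-orientation, so it is a union of $c$ forests. Attaching leaves preserves this property.

### 4.2 Analysis

**Lemma 4.1.** *For $j=0,\dots,J$, some execution reaches a state in which every vertex of $P_j$ has out-degree $\ell+j$ and has never lost an edge, and no vertex has larger out-degree.*

*Proof.* The preparation gives the case $j=0$. To pass from $j$ to $j+1$, take each first-layer vertex of each stage-$j$ belt, and insert $c$ edges from it to new leaves, one at a time. After each insertion, let each of the $k$ flips take the oldest edge of the vertex that has just gained an edge.

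A first-layer vertex gains an edge $c$ times, so it flips precisely its $c$ belt edges. If this holds for one layer, each vertex of the next layer gains an edge $c$ times, and it holds there too. Hence each insertion sends one unit through the $k$ layers and across a new exit edge. Belt vertices of this stage return to out-degree $\ell+j$, and each vertex of $P_{j+1}$ gains exactly one edge.

No out-degree exceeds $\ell+j+1$, and every flip is from a vertex of exactly that out-degree. Each flipped edge is therefore a legal skyline, with threshold at least $\ell\ge\tau$. ∎

*Proof of Theorem 2.1.* Each vertex of $P_0$ has at most $\ell+c$ leaves, so we use $O(c^3\log n)(1+k/c)^J$ vertices. Since $c\le n^{1/4}$, this is $o(n)$ for
$$J=\left\lfloor\frac{\log n}{5\log(1+k/c)}\right\rfloor.$$
The out-degree reached is $\ell+J\ge c+J=\Omega(\Lambda)$.

For $k$-Flips, we must also absorb the flips made during the preparation. First build a separate clique on $2c$ vertices. It has arboricity $c$ and always contains a vertex of out-degree at least $c$. Fix an infinite sequence of greedy flips inside it, and let $\ell\in[c,2c-1]$ be the smallest maximum out-degree in that sequence. By Lemma 3.1(i), once this value occurs, the clique's maximum stays in $\{\ell,\ell+1\}$.

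Advance to that point by repeatedly inserting and deleting an isolated edge. Then run the construction with this $\ell$. Every flip of the preparation can legally be made in the clique. The flips of Lemma 4.1 remain legal, since they are made at out-degree at least $\ell+1$. ∎

## 5 Lower Bounds on Forests

### 5.1 Arbitrary Vertex Rules

Consider sequences of single insertions. The *trace* of a run lists, in order, the tail of each inserted edge and the old and new tails of each flipped edge. It is the complete history of the out-degrees.

**Definition 5.1.** A deterministic algorithm is *blind* if it satisfies the following conditions.

- **(B1)** Each flip reverses the oldest out-edge of some vertex. Whether to flip, and from which vertex, is a function of the trace.
- **(B2)** The direction of a new edge is a function of its endpoints and the trace. It is upward if both endpoints have out-degree 0.
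- **(B3)** No flip is made until some out-degree has reached 2.

A blind algorithm may use unlimited time and may flip from any vertex. It may also direct each new edge out of its endpoint of smaller out-degree.

The oldest-first skyline algorithm with $\tau\ge1$ is blind whenever it breaks ties using only the trace. To check (B1), note that an aborting call flips its edge exactly when that edge points downward. The trace determines this, because edges enter upward and the trace records both endpoints of every flip.

*Proof of Theorem 2.2.* Let $J=\lfloor\log_{k+2}(n/2)\rfloor$ and $N=(k+2)^J$. For $v=1,\dots,N$ in order, insert a *hidden edge* $\{v,f(v)\}$, where $f(v)>v$ will be fixed later. By (B2) and (B3), it is directed out of $v$ and no flips occur. So far the trace does not depend on $f$.

We continue to simulate the algorithm, fixing values of $f$ as they are needed. To *retire* $v$ is to set $f(v)=N+v$. An edge is *known* unless it is a hidden edge whose head is still unfixed.

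There are stages $h=1,\dots,J$. In stage $h$, the vertices with $f$ unfixed are split into sets $P$ and $Q$, and we maintain three invariants.

- **(I1)** No vertex of $P\cup Q$ has lost an edge. Out-degrees are at least $h$ in $P$ and at least $h+1$ in $Q$.
- **(I2)** Every vertex of $Q$ is smaller than every vertex of $P$.
- **(I3)** The known edges form a forest in which the vertices of $P\cup Q$ lie in different components.

The stage starts with $|P|=(k+2)^{J-h+1}$ and $Q=\emptyset$, and it has $(k+2)^{J-h}$ rounds. In a round, insert an edge between the two smallest vertices of $P$. Move its tail to $Q$ and retire its head. Then answer each flip, made from a vertex $x$, as follows.

1. If $x\in Q$, its oldest edge is its hidden edge. Set $f(x)=y:=\min P$, which exceeds $x$ by (I2). The flip gives $y$ an extra out-edge. Remove $y$ from $P$ and let it replace $x$ in $Q$.
2. If $x\in P$, retire $x$. The flip reverses its hidden edge.
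3. Otherwise the flipped edge is already known. No out-degree in $P\cup Q$ decreases.

Invariants (I1) and (I2) are preserved. Each newly known edge either attaches an unused vertex $N+v$, or joins two vertices of $P\cup Q$, one of which then leaves $P\cup Q$. So (I3) is preserved as well.

A round enlarges $Q$ by one and takes at most $k+2$ vertices from $P$. Hence $P$ suffices for the whole stage. At the end of the stage, retire what remains of $P$ and let $Q$ become the new $P$.

After stage $J$, one vertex remains, and its out-degree is at least $J+1$. Retire it. Now $f$ is fully defined, and by (I3) the inserted edges form a forest. By induction on the trace, the algorithm's run on this fixed sequence is the run we simulated. ∎

The $k$-Flips algorithm violates (B3), but four more vertices repair this.

**Corollary 5.2.** *Under any deterministic tie-breaking rule that uses only the trace, $k$-Flips can be driven to out-degree greater than $\log((n-4)/2)/\log(k+2)$ on the disjoint union of a forest and $K_4$.*

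*Proof.* Build the $K_4$ first. It always contains a vertex of out-degree at least 2, so no later flip is made from a vertex of out-degree 1. The trace on the other $n-4$ vertices determines what happens in the $K_4$. The algorithm therefore acts on those vertices as a blind algorithm. ∎

### 5.2 Arbitrary Edge Rules

*Proof of Theorem 2.3.* An *$h$-tree* is a complete $h$-ary tree of depth $2k$, directed away from its root. Let $e_h<(h+1)^{2k}$ be its number of edges.

Fix a target $\Delta$. If $\Delta\le\tau$, a star reaches it, so assume $\Delta>\tau$. Set $N_\Delta=1$ and $N_h=2e_{h+1}N_{h+1}$. Reserve disjoint vertex sets for $N_h$ many $h$-trees, for each $\tau\le h\le\Delta$. Number $h$-trees before $(h+1)$-trees, and parents before children. Insert all the $\tau$-trees, which causes no flips.

Phase $h$ begins with $N_h$ intact $h$-trees and all out-degrees at most $h$. It alternates two insertions until all the $(h+1)$-trees are built:

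1. Link the roots of two unused $h$-trees.
2. Insert the next edge of the $(h+1)$-trees.

A link creates one vertex of out-degree $h+1$ in its pair of trees. A flip from that vertex moves the extra unit to a neighbor, whichever edge is chosen. The pair therefore has exactly one vertex of out-degree $h+1$ until the unit reaches a leaf, and none afterwards. Reaching a leaf takes at least $2k$ flips.

Consider a flip made when the phase has seen $i$ links. Fewer than $2ki$ flips of the phase precede it, so some pair still has a vertex of out-degree $h+1$. This is the maximum out-degree, and that vertex precedes every vertex of the $(h+1)$-trees. Thus all flips occur in linked pairs. The phase ends with the $(h+1)$-trees intact and all out-degrees at most $h+1$.

The last phase produces out-degree $\Delta$. The graph is a forest on $(\Delta+1)^{O(k\Delta)}$ vertices. We can therefore take $\Delta=\Omega(x/\log x)$ once $x$ exceeds a constant. For smaller $x$ the claim is trivial. ∎

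## 6 The Matching Upper Bound

In this section we prove Theorem 2.4. Parallel edges are allowed, and every insertion or reinsertion counts as creating a distinct edge.

We use the offline trade-off of He, Tang and Zeh [10] in the following form. Appendix A gives a proof.

**Lemma 6.1.** *Let $G_1,\dots,G_L$ have arboricity at most $c$, and let each $G_{i+1}$ contain at most one edge not in $G_i$. For every $d\ge4c$, these graphs have $d$-orientations with at most $(4c/d)L\lceil\log L\rceil$ changes of direction in total between consecutive graphs.*

Fix
$$d=4c\left\lceil\frac{48\lceil\log(3cn)\rceil}{k}\right\rceil,\qquad \theta_0=\max\{\tau,\,4(c+d)\}.$$
Then $\theta_0=O(\tau+c+(c/k)\log n)$. For $L\le3cn$, Lemma 6.1 gives at most $kL/48$ changes.

### 6.1 Windows

**Definition 6.2.** A *window of height $\theta\ge\theta_0$* is an interval of an execution in which no call aborts and every skyline has threshold at least $\theta$. It ends at the end of a call. It begins either at the start of a call, or within a single-edge call after the update has been applied. Its *length* $L$ is the total batch size of the calls that begin in it.

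A window of length $L$ contains at least $kL/2$ flips. It contains at most $L$ insertions, at most $L$ deletions, and at most $L$ removals by step 3.

The next lemma is where density enters.

**Lemma 6.3.** *Every window has length $L\le cn$. Moreover, suppose $S$ contains every vertex from which an edge is flipped in the window. If $F_{\rm out}$ flips hand an edge to a vertex outside $S$, then*
$$kL\le40c|S|+8F_{\rm out}.$$

*Proof.* We first prove the inequality for $L\le3cn$.

Call an edge *old* if it is present when the window begins, and *new* otherwise. Define a reference orientation in two parts. Old edges follow one fixed $c$-orientation. New edges follow Lemma 6.1, applied to the graphs of new edges present just after each insertion. The reference makes $R\le kL/48$ changes.

An edge is *good* if its direction agrees with the reference, and *bad* otherwise. A vertex has at most $c$ good old out-edges and at most $d$ good new ones. Let $F$ count all flips in the window, and let $F_g$ count the flips of good edges.

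**Flips of good edges.** Refills divide the history of each vertex into *passes*. Suppose an edge is good when it is flipped. Either its reference direction changed while it waited in that front bag, or it was good when the pass began (or when the window began, if that is later). The first case covers at most $R$ flips. For the second, we distinguish three kinds of pass.

- A pass already in progress when the window begins has only old edges in its front bag. Such passes contribute at most $c|S|$.
- Consider, for each vertex, the last pass that begins in the window. These passes contribute at most $c|S|$ old edges. They contribute at most $2L$ new edges, since an edge lies in at most one such pass per endpoint.
- Every other pass begins and ends in the window. It begins with at least $\theta$ edges, because a vertex refills only when it contributes to a skyline. All these edges are flipped, deleted or removed in the window. So there are at most $(F+2L)/\theta$ such passes, and each contributes at most $c+d\le\theta/4$.

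Therefore
$$F_g\le R+2c|S|+2L+\frac{F+2L}{4}.$$

**Flips of bad edges.** Initially at most $c|S|$ bad edges have both endpoints in $S$. This number grows only through an insertion, a reference change or the flip of a good edge, each time by at most one. Flipping a bad edge inside $S$ lowers it by one. Hence
$$F\le F_{\rm out}+F_g+\big(c|S|+L+R+F_g\big).$$

Substituting the bound on $F_g$ and using $k\ge96$, we get
$$F\le2F_{\rm out}+10c|S|+12L+6R\le2F_{\rm out}+10c|S|+\frac{kL}{4}.$$
Since $F\ge kL/2$, the inequality follows.

**Length.** Suppose some window has length greater than $cn$. A batch has size at most $2cn$, so some prefix is a window of length $L'\in(cn,3cn]$. Taking $S$ to be all vertices gives $kL'\le40cn$, a contradiction. ∎

**Lemma 6.4.** *Let $g\ge1$. If a window of height $\theta$ and length $L$ has $C_{\theta-g}\le M$ at both of its ends, then*
$$kL\le\left(\frac{40c}{g}+8\right)(M+L).$$

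*Proof.* Let $S$ be the set of vertices that have out-degree at least $\theta$ at some moment of the window. Every flip is from $S$.

A vertex that contributes to a skyline keeps at least $\theta$ edges. So once a vertex has reached $\theta$, only deletions can take it lower, each by one. At the end of the window we thus have $C_{\theta-g}\ge g|S|-L$. This gives $|S|\le(M+L)/g$.

Taking out a skyline lowers $C_\theta$ by its size, and an edge handed to a vertex outside $S$ adds nothing back. Initially $C_\theta\le M$, and insertions add at most $L$. Hence $F_{\rm out}\le M+L$. Now apply Lemma 6.3. ∎

### 6.2 Global Out-Degree Bound

*Proof of Theorem 2.4.* Fix a call that ends with maximum out-degree $\Delta$, and discard everything after it.

**(a)** Let $g=320\lceil c/k\rceil$. Let $p$ be the least multiple of $c'$ that is at least $g+c'+1$. Let $h_0$ be the least multiple of $c'$ that is at least $\theta_0+c'+3c$.

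For a multiple $h\ge h_0$ of $c'$, let $W(h)$ be the longest suffix of calls that all end with maximum out-degree above $h$. Let $L(h)$ be its total batch size. Then $L(h)\ge1$ whenever $h<\Delta$.

By Lemma 3.1(ii) and (iii), $W(h)$ is a window of height $h-c'-1$. In particular, $L(h_0)\le cn$. When $W(h)$ begins, $C_h=0$. By Lemma 3.1(i), a call of size $b$ raises $C_h$ by at most $b$. So $C_h\le L(h)$ throughout $W(h)$.

The window $W(h+p)$ lies inside $W(h)$ and has height at least $h+g$. Lemma 6.4 with $M=L(h)$ gives
$$L(h+p)\le\left(\frac{80c}{kg}+\frac{16}{k}\right)L(h)\le\min\left\{\frac12,\frac{17c}{k}\right\}L(h).$$
It follows that
$$\Delta\le h_0+p\left(1+\frac{\log(cn)}{\log\max\{2,\,k/(17c)\}}\right).$$

Since $(c/k)\log n=O(\Lambda)$, we have $h_0=O(\Lambda)$. If $k\le34c$, then $p=O(c/k)$ and the second term is $O((c/k)\log n)$. Otherwise $p=O(1)$ and the denominator is $\Theta(\log(1+k/c))$. In both cases $\Delta=O(\Lambda)$.

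**(b)** Now each insertion or flip raises the maximum by at most one. We may assume $\Delta\ge\theta_0+2$. For $\theta_0\le h<\Delta$, let $W(h)$ instead begin just after the last time the maximum rose from $h$ to $h+1$. This is a window of height $h$. Let $L(h)$ be its length.

The window starts with $C_h=1$, and its flips do not increase $C_h$. So $C_h\le1+L(h)$ throughout. For $h\le\Delta-2$, the final state has $C_h\ge2$, so $L(h)\ge1$. Lemma 6.4 with $g=1$ then gives
$$kL(h+1)\le48c\,\big(1+L(h)+L(h+1)\big)\le144c\,L(h).$$
Since $L(\theta_0)\le cn$ and $L(\Delta-2)\ge1$, we conclude that
$$\Delta\le\theta_0+2+\frac{\log(cn)}{\log(k/(144c))}.\qquad∎$$

### 6.3 Work and Depth

*Proof of Corollary 2.5.* The $k$-Flips algorithm takes $O(k)$ worst-case time per update [2].

For the parallel bound, we use the implementation in [3, Sections 5 and 10]. It processes a batch in $O(kb)$ expected work and $O(k\log^3n)$ span, provided that the out-degree bound $D$ at the ends of calls satisfies $(D+3c)/c'=O(\log n)$. Take $\tau=4c$ and $c'=\lceil c/k\rceil$. The proof of Theorem 2.4(a) gives $D=O(\Lambda)$, and hence $(D+3c)/c'=O(k+\log n)=O(\log n)$. ∎

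## 7 Conclusion

For $c\le n^{1/4}$ and $k\ge96$, we have determined the best out-degree guarantee of the $k$-Flips and skyline algorithms up to a constant factor. A better guarantee requires changing the algorithms or constraining their arbitrary choices. Three questions remain.

1. For $c\gg k$, can a careful tie-breaking rule beat $(c/k)\log n$? Theorem 2.2 only rules out going below roughly $\log n/\log k$.
2. Does Theorem 2.2 extend to randomized vertex rules?
3. Is there a lower bound for unrestricted algorithms that separates worst-case from amortized flips?

## A Appendix: Offline Orientations

The proof below uses a peeling hierarchy over time, as in [6].

*Proof of Lemma 6.1.* We recurse on an interval $I$ of indices and a vertex set $U$, starting with all indices and all vertices. In the union of the graphs $G_i[U]$ for $i\in I$, repeatedly remove a vertex of degree at most $d$. Direct its remaining edges away from it for all of $I$. Let $U'$ be the set of surviving vertices.

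If $U'$ is nonempty, it spans more than $d|U'|/2$ edges of the union. It also spans at most $c|U'|+|I|-1$ of them. Hence $|U'|\le4|I|/d$, and $U'$ is empty when $|I|=1$. If $|I|>1$, recurse on both halves of $I$ with the set $U'$.

For each index $i$, every vertex is removed at exactly one interval containing $i$, and it receives all its out-edges there. So each orientation has out-degree at most $d$.

An edge can change direction between $i$ and $i+1$ only if it lies inside the set $U'$ of the interval $I$ that is split at that point. There are at most $c|U'|\le4c|I|/d$ such edges. Summing over the $\lceil\log L\rceil$ levels proves the lemma. ∎

## B Appendix: Applications

Earlier orientations give deterministic maximal matching in $O(c+\log n)$ worst-case update time [2, 9]. For constant arboricity, Theorem 2.4 improves this.

**Corollary B.1.** *Let $c$ be constant, and let deletions be given by pointer. For every integer $1\le t\le\log n$, an $O((\log n)/t)$-orientation can be maintained deterministically in $O(t^2)$ worst-case time per update. A maximal matching can be maintained deterministically in $O(\log^{2/3}n)$ worst-case time per update.*

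*Proof.* We use edge duplication as in [5, 3]. Keep $t$ copies of each edge, and run $k$-Flips with $k=96t$ on the resulting multigraph, whose arboricity is at most $ct$. An update takes $O(t^2)$ time. By Theorem 2.4(a), the multigraph has out-degree $O(\log n)$. Directing each original edge with the majority of its copies gives out-degree $O((\log n)/t)$.

The reduction of Neiman and Solomon [15] maintains a maximal matching from a $\Delta$-orientation with $O(\Delta)$ extra time per update and $O(1)$ extra time per flip. Take $t=\lceil\log^{1/3}n\rceil$. ∎
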